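# Decentralizing Equality-Minded Treatment Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

When social welfare is additive, each subgroup of a population can choose its optimal treatment while knowing nothing about the others. Rank-dependent social welfare functions, such as the Gini, lack this property. This paper asks how many bits must be communicated for decentralized treatment choices to come within $\epsilon$ of maximal welfare. For a fully informed center that broadcasts to the subgroups, we determine the answer up to universal constants for every equality-minded rank-dependent criterion with bounded weights. It is of order $\epsilon^{-1/2}$ for Gini welfare, and the message can be the name of a concave utility function. Without an informed center, two agencies need order $\epsilon^{-2}$ bits, up to logarithmic factors, for every criterion that is smooth and strictly inequality averse on some interval of ranks. If the agencies also face privately known policy constraints, the cost is exponential in the broadcast cost. The lower bounds allow randomization, unlimited computation and, between agencies, any number of rounds.

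**Keywords:** Treatment choice, Social welfare, Gini coefficient, Decomposability, Communication complexity

## 1 Introduction

Social programs are often run by local offices that each know their own clients well. Under the additive welfare criterion of Manski (2004), this dispersion of knowledge is harmless. If every office gives each covariate group the treatment with the higher mean outcome, the resulting policy is optimal for the whole population.

Kitagawa and Tetenov (2018b), henceforth KT, study treatment choice under the rank-dependent social welfare function (SWF)

$$W_\Lambda(F)=\int_0^1\Lambda(F(y))\,dy=\int_0^1F^{-1}(\tau)\,\omega(\tau)\,d\tau. \tag{1.1}$$

Here $F$ is the distribution of outcomes, which we normalize to $[0,1]$, and $\omega=-\Lambda'$ is a non-increasing weight on ranks. They stress that this criterion is not decomposable, and give an example in which the best treatment for one group depends on another group. Some information must therefore pass between groups. We ask how much.

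We count the bits needed to guarantee a welfare loss of at most $\epsilon$, whatever the population and however many groups it contains. Two of our three answers involve an index $V_\Lambda(\epsilon)$, defined in Section 2 from the welfare gains of progressive transfers. Table 1 summarizes the results. Under additive welfare every entry would be zero.

*Table 1: Bits required for a welfare loss of at most $\epsilon$, as $\epsilon\to0$.*

| Arrangement | Non-additive SWF | Gini SWF |
|---|---|---|
| An informed center broadcasts (Theorem 3.1) | $\Theta(V_\Lambda(\epsilon))$ | $\Theta(\epsilon^{-1/2})$ |
| Two agencies confer (Theorem 3.2) | $\epsilon^{-2}$ up to logarithms, given smooth curvature | $\epsilon^{-2}$ up to logarithms |
| Two constrained agencies confer (Theorem 4.1) | $2^{\Theta(V_\Lambda(\epsilon))}$ | $2^{\Theta(\epsilon^{-1/2})}$ |

The first rate is attained by a simple scheme. The center announces a concave utility function from a fixed list, and each group maximizes its own expected utility. No other kind of instruction is shorter by more than a constant factor.

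The second rate shows that finding the right instruction costs much more than stating it. Agencies that pursue Gini welfare must exchange roughly as many bits as there are observations in a sample that estimates a mean to within $\epsilon$.

Section 1.1 reviews earlier work. Section 2 defines the index and approximates (1.1) by additive criteria. Section 3 contains the main results. Section 4 covers policy constraints, untargeted subpopulations and sample data. All proofs are in the appendix.

### 1.1 Related Literature

The criteria (1.1) are the generalized Gini SWFs of Weymark (1981). KT extend to them the empirical welfare maximization (EWM) method of Kitagawa and Tetenov (2018a). Later work on nonlinear criteria includes Fan, Qi and Xu (2025) and Ai, Wu and Zhang (2026). These papers study a single planner who holds all the data. The literature on decomposability (Shorrocks, 1984) characterizes the inequality measures that aggregate exactly from a few subgroup statistics. We know of no earlier quantitative lower bound on the information needed to coordinate treatment choices under (1.1).

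Measuring decentralization by message size goes back to work such as Mount and Reiter (1974). Nisan and Segal (2006) obtain exponential communication bounds for combinatorial allocation. Our broadcast model is the *coordination complexity* of Cummings et al. (2016), who study matchings and convex programs and also use dual variables as messages.

It is known that (1.1) is an upper envelope of expected utilities. See Rockafellar and Uryasev (2000) for tail means and Pichler (2015) for general weights. Kasy (2016) linearizes welfare around a status quo, and Bäuerle and Glauner (2021) discretize the envelope to solve Markov decision problems. The envelope and the entropy bound of Bronshtein (1976) together yield a broadcast of $O(\sqrt{\omega(0)/\epsilon})$ bits. Theorem 2.1 replaces this with a bound of the correct order for each $\Lambda$.

We borrow several techniques. Theorem 2.1 uses adaptive bisection in the manner of Birman and Solomyak (1967). The upper bound in Theorem 3.2 applies Maurey's sampling argument at several scales, as in work on convex hulls (Carl, Kyrezi and Pajor, 1999). For the lower bound, the idea of encoding data through the matrix $|\langle a,z\rangle|$ on the Boolean cube, with random signs, is due to Li, Wang and Woodruff (2021). They bound the size of a sketch that answers norm queries. Our agencies may interact and need only find one good policy, so we must also build a population in which all the queries compete for the optimum.

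## 2 Additive Approximations to Equality-Minded Social Welfare Functions

We keep the restriction that KT place on the welfare criterion.

**Assumption 2.1 (SWF).** $\Lambda:[0,1]\to[0,1]$ is convex and non-increasing, $\Lambda(0)=1$, $\Lambda(1)=0$, and $\omega(0)=|\Lambda'(0)|<\infty$.

The SWF is *additive* if $\Lambda(\tau)=1-\tau$. The extended Gini family has $\Lambda(\tau)=(1-\tau)^{k-1}$, and $k=3$ gives the standard Gini SWF.

A *population* consists of finitely many covariate cells $x\in\mathcal X$. Cell $x$ has a share $P_X(x)$ and potential outcome distributions $F_{0|x},F_{1|x}$ on $[0,1]$. A rule $G\subset\mathcal X$ lists the treated cells and generates the outcome distribution

$$F_G=\sum_{x\in G}P_X(x)F_{1|x}+\sum_{x\notin G}P_X(x)F_{0|x}.$$

Its *regret* relative to a feasible class $\mathcal G$ is $\sup_{G'\in\mathcal G}W_\Lambda(F_{G'})-W_\Lambda(F_G)$. All rules are feasible unless stated otherwise. The letters $c$ and $C$ denote positive universal constants that may change between appearances.

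For an interval of ranks $I=[a,b]$, let

$$\Delta(I)=\Lambda(a)-2\Lambda\big(\tfrac{a+b}2\big)+\Lambda(b). \tag{2.1}$$

This is the welfare weight on the lower half of $I$ minus that on the upper half. It is the gain per unit of a rank-preserving transfer from the upper half to the lower half. Define the *transfer index*

$$V_\Lambda(\epsilon)=\sup\sum_i\log_2^+\frac{\Delta(I_i)}{\epsilon}, \tag{2.2}$$

where $\log_2^+=\max\{\log_2,0\}$. The supremum is over finite families of non-overlapping intervals in $[0,1]$, meaning that their interiors are disjoint. The index counts the separate parts of the distribution in which transfers matter at accuracy $\epsilon$, each weighted by the number of binary digits by which its gain exceeds $\epsilon$.

**Proposition 2.1.** *Under Assumption 2.1:*

*(i) $V_\Lambda(\epsilon)\le\sqrt{2\omega(0)/\epsilon}$.*

*(ii) For every extended Gini SWF with $k\ge3$, $\;2\lfloor(8\epsilon)^{-1/2}\rfloor\le V_\Lambda(\epsilon)\le2\epsilon^{-1/2}$.*

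*(iii) If $\Lambda$ is piecewise linear with $K$ kinks, then $V_\Lambda(\epsilon)=K\log_2(1/\epsilon)+O(1)$ as $\epsilon\to0$.*

*Proof.* See Appendix A.

The index bounds the number of additive criteria needed to reproduce $W_\Lambda$.

**Theorem 2.1.** *Under Assumption 2.1, for every $\epsilon>0$ there are concave functions $u_1,\dots,u_N$ on $[0,1]$, with slopes in $[0,\omega(0)]$ and $\log_2N\le C(1+V_\Lambda(\epsilon))$, such that every distribution $F$ on $[0,1]$ satisfies*

$$\max_j\int u_j\,dF\;\le\;W_\Lambda(F)\;\le\;\max_j\int u_j\,dF+\epsilon. \tag{2.3}$$

*Proof.* See Appendix A.

We call $u_1,\dots,u_N$ an *$\epsilon$-menu*. It does not depend on the population. For any class $\mathcal G$ and any $G\in\mathcal G$, (2.3) gives

$$\text{regret of }G\;\le\;\epsilon+\sup_{j',\,G'\in\mathcal G}\int u_{j'}\,dF_{G'}-\int u_j\,dF_G\qquad\text{for every }j. \tag{2.4}$$

Once $j$ is fixed, the objective $\int u_j\,dF_G$ is additive across cells.

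## 3 Communication for Equality-Minded Welfare

A protocol may depend on $\Lambda$ and $\epsilon$ and may use shared randomness. It is *$\epsilon$-optimal* if, on every input, the selected rule has regret at most $\epsilon$ with probability at least $2/3$. Its *cost* is the largest number of bits it ever transmits. Participants cooperate and face no computational limits. All of our upper bounds use deterministic protocols.

### 3.1 Broadcast by an Informed Center

A center that knows the population sends one public message. Each cell $x$ then chooses its treatment from that message and its own data $(x,P_X(x),F_{0|x},F_{1|x})$. Let $B_\Lambda(\epsilon)$ be the least cost of an $\epsilon$-optimal protocol of this kind.

**Theorem 3.1.** *Under Assumption 2.1, for every $\epsilon>0$,*

$$cV_\Lambda(\epsilon)-C\;\le\;B_\Lambda(\epsilon)\;\le\;C\,(1+V_\Lambda(\epsilon)). \tag{3.1}$$

*Proof.* See Appendix A.

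The constants do not depend on $\Lambda$. By Proposition 2.1(ii), the cost is of order $\epsilon^{-1/2}$ uniformly over the extended Gini SWFs with $k\ge3$. Stronger inequality aversion within this family therefore changes the cost by at most a constant factor, although $\omega(0)=k-1$ grows without bound. The mean outcome of the worst-off fraction $\alpha\in(0,1)$, studied by Fan, Qi and Xu (2025), has one kink and needs only order $\log(1/\epsilon)$ bits.

### 3.2 Exchange between Two Agencies

Now suppose that nobody knows the whole population. The cells are divided between two agencies, and each knows only the data of its own cells. They exchange messages over any number of rounds, after which each assigns treatments to its own cells. Let $Q_\Lambda(\epsilon)$ be the least cost of an $\epsilon$-optimal protocol.

**Assumption 3.1 (SC).** *Smooth curvature:* On some open interval, $\Lambda$ is three times continuously differentiable and $\Lambda''>0$.

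Every extended Gini SWF with $k>2$ satisfies this condition.

**Theorem 3.2.** *Under Assumption 2.1, $Q_\Lambda(\epsilon)\le C\,\omega(0)^2\epsilon^{-2}$ for all $\epsilon\in(0,1)$. If Assumption 3.1 also holds, there is $c_\Lambda>0$ such that, for all sufficiently small $\epsilon$,*

$$Q_\Lambda(\epsilon)\;\ge\;\frac{c_\Lambda}{\epsilon^{2}\log^{32}(1/\epsilon)}. \tag{3.2}$$

*Proof.* See Appendix A.

The exponent of $1/\epsilon$ is thus exactly two. The upper bound uses two messages. The first agency sends a coarsened sample of its cells, and the second replies with an index from the menu. By (3.2), further rounds can save at most logarithmic factors.

Assumption 3.1 cannot simply be dropped. For the worst-off mean, a grid of $O(1/\epsilon)$ values of $t$ in the utilities $t-(t-y)_+/\alpha$ is an $\epsilon$-menu. Reporting one optimal value for each takes $O(\epsilon^{-1}\log(1/\epsilon))$ bits.

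## 4 Extensions

### 4.1 Constrained Treatment Rules

KT allow legal or political constraints on the rule. Suppose that agency $p\in\{1,2\}$ must choose from a nonempty class $\mathcal G_p$ of subsets of its cells, known only to itself. Regret is measured against the best feasible pair of rules. Let $\bar Q_\Lambda(\epsilon)$ be the least cost of a protocol that is $\epsilon$-optimal for all populations and classes.

**Theorem 4.1.** *If Assumption 2.1 holds and the SWF is not additive, then for all sufficiently small $\epsilon$,*

$$cV_\Lambda(\epsilon)\;\le\;\log_2\bar Q_\Lambda(\epsilon)\;\le\;CV_\Lambda(\epsilon).$$

*Proof.* See Appendix A.

For Gini welfare, constraints raise the cost from polynomial to exponential. The classes in the lower bound are unstructured lists of rules with VC-dimension at most $V_\Lambda(\epsilon)$. Particular structured classes may cost less.

### 4.2 A Population Outside the Program

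In Section 4.1 of KT, welfare also covers people whom the program does not affect, and their outcome distribution $H$ is assumed known. This is the case in which agency 2 is *passive*: $F_{0|x}=F_{1|x}$ in all of its cells. The next result bounds how much must be known about $H$.

**Corollary 4.1.** *Under Assumption 2.1, for $\epsilon\in(0,1)$ and a passive second agency, the least cost of an $\epsilon$-optimal protocol lies between $cV_\Lambda(\epsilon)-C$ and $C\sqrt{\omega(0)/\epsilon}$, with or without constraints on agency 1.*

*Proof.* See Appendix A.

For Gini welfare both bounds are of order $\epsilon^{-1/2}$. The higher rate in Theorem 3.2 thus arises only when both agencies have choices to make.

### 4.3 Sample Data

Adopt the sampling assumptions of KT: $n$ independent observations, unconfoundedness, a known propensity score in $[\kappa,1-\kappa]$, and a class $\mathcal G$ of VC-dimension $v$. Outcomes lie in $[0,1]$, and $\mathcal X$ need not be finite. Let $\widehat F_G$ be their inverse probability weighted estimator of $F_G$. The proof of their Theorem 3.1 establishes

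$$\int_0^1E\sup_{G\in\mathcal G}|\widehat F_G(y)-F_G(y)|\,dy\le\frac C\kappa\sqrt{\frac vn}. \tag{4.1}$$

**Corollary 4.2.** *Let $(\hat\jmath,\widehat G)$ maximize $u_j(0)+\int_0^1u_j'(y)(1-\widehat F_G(y))\,dy$ over an $\epsilon$-menu and $G\in\mathcal G$. The expected regret of $\widehat G$ is at most $\epsilon+C\omega(0)\kappa^{-1}\sqrt{v/n}$.*

*Proof.* See Appendix A.

Given $\hat\jmath$, this is additive EWM applied to the outcome $u_{\hat\jmath}(Y)-u_{\hat\jmath}(0)$. If $\mathcal G$ is a product of site-level classes, each site can compute its part from its own observations. For Gini welfare and $n\ge v$, a broadcast of $O((n/v)^{1/4})$ bits preserves the regret rate obtained by KT.

## 5 Conclusion

We have quantified the non-decomposability of rank-dependent welfare in treatment choice. The transfer index gives the order of the broadcast cost and of the logarithm of the cost under private constraints. Between unconstrained agencies, smooth curvature on any interval of ranks makes the cost nearly quadratic in $1/\epsilon$. These are worst-case results, and the hard populations have more cells as $\epsilon$ falls. We have not optimized the constants or the logarithmic factor, and we have not determined the order of $Q_\Lambda$ when Assumption 3.1 fails.

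## A Appendix: Lemmas and Proofs

Write $V=V_\Lambda$. Let $\mathcal U$ be the set of concave, non-decreasing, 1-Lipschitz functions on $[0,1]$ that vanish at zero, with the supremum norm. We use Hoeffding's inequality and four published results.

* **(F1)** For $\delta\le1$, $\mathcal U$ has a $\delta$-net of log-cardinality at most $C\delta^{-1/2}$ (Bronshtein, 1976).
* **(F2)** Suppose a class of functions is bounded by $b$ and has supremum-norm covering numbers $N(\delta)$. The expected maximal deviation of means of $n$ i.i.d. draws from their expectations is at most $Cn^{-1/2}\int_0^b\sqrt{1+\log N(\delta)}\,d\delta$ (van der Vaart and Wellner, 1996, Theorem 2.14.1).
* **(F3)** Two parties holding subsets of an $N$-element set need at least $cN$ bits to decide whether the subsets intersect with error probability at most $0.4$, even with shared randomness (Kalyanasundaram and Schnitger, 1992; Razborov, 1992).
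* **(F4)** Let $m=2n+1$. The Fourier coefficient of $\operatorname{sign}(z_1+\dots+z_m)$ on $\{-1,1\}^m$ is zero at sets of even size. At sets of size $2j+1$ it equals
$$\mu_{2j+1}=(-1)^j\,4^{-n}\binom{2n}{n}\binom nj\Big/\binom{2n}{2j}$$
(O'Donnell, 2014, Theorem 5.19).

The first lemma collects properties of the transfer index.

**Lemma A.1.** *(i) If $I_1,\dots,I_K\subset I$ do not overlap, then $\sum_i\Delta(I_i)\le\Delta(I)\le1$.*

*(ii) The chord of $\Lambda$ over $I$ exceeds $\Lambda$ on $I$ by at most $\Delta(I)$.*

*(iii) The supremum in (2.2) is attained.*

*(iv) $1+V(\epsilon/2)\le5(1+V(\epsilon))$.*

*Proof of Lemma A.1.* Part (i) follows from $\Delta([0,1])\le1$ and the identity

$$\Delta([a,b])=\int_{(a,b)}\min\{\tau-a,b-\tau\}\,d\Lambda'(\tau). \tag{A.1}$$

For (ii), the chord minus $\Lambda$ is concave and non-negative on $I$. It is therefore at most twice its midpoint value, which is $\Delta(I)/2$.

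By (i), at most $1/\epsilon$ intervals contribute to (2.2). Continuity and compactness then give (iii).

For (iv), take $K$ non-overlapping intervals with $\Delta(I_i)>\epsilon/2$. Their sum in the definition of $V(\epsilon/2)$ is at most $K+V(\epsilon)$. The convex hull of any four consecutive ones has $\Delta>2\epsilon$, so $\lfloor K/4\rfloor\le V(\epsilon)$. Hence $V(\epsilon/2)\le5V(\epsilon)+3$. □

*Proof of Proposition 2.1.* We use $\log_2^+t\le2\sqrt t$. By (A.1) and the Cauchy–Schwarz inequality, $\sum_i\sqrt{\Delta(I_i)}\le\sqrt{\omega(0)/2}$. This gives (i).

For (ii), the function $R=\sqrt\Lambda$ is convex and log-concave, so

$$\tfrac12(R(a)-R(b))^2\le\Delta([a,b])\le(R(a)-R(b))^2.$$

The right inequality gives $\sum_i\sqrt{\Delta(I_i)}\le1$ and hence the upper bound. For the lower bound, cut $[0,1]$ into $\lfloor(8\epsilon)^{-1/2}\rfloor$ intervals with equal decrements of $R$. Each has $\Delta\ge4\epsilon$.

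For (iii), only intervals with an interior kink contribute, and each contributes at most $\log_2(1/\epsilon)$. Fixed disjoint intervals around the kinks give the lower bound. □

*Proof of Theorem 2.1.* Put $\eta=\epsilon/5$ and $M=\lceil1+V(\eta/2)\rceil$.

*Step 1: a finite set of lines.* Moving from left to right, cut the ranks into $K$ intervals with $\Delta=\eta$, except that the last may have $\Delta<\eta$. Then $K-1\le V(\eta/2)$, so $K\le M$. Let $L_1,\dots,L_K$ be the chords over these intervals, extended to lines, and let $\bar\Lambda=\max_iL_i$. By Lemma A.1(ii), $\Lambda\le\bar\Lambda\le\Lambda+\eta$.

For a rank interval $I$, let $i(I)$ be the smallest index with $L_i=\bar\Lambda$ at the midpoint of $I$. The function $\bar\Lambda-L_{i(I)}$ is convex, non-negative and zero at that midpoint. Its values at the endpoints of $I$ sum to the second difference of $\bar\Lambda$ on $I$, which is at most $\Delta(I)+2\eta$. Hence

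$$\Lambda\le L_{i(I)}+\Delta(I)+2\eta\quad\text{on }I. \tag{A.2}$$

For a non-decreasing step function $i:[0,1)\to\{1,\dots,K\}$, define

$$U(F)=\int_0^1\big[L_{i(y)}(F(y))-\eta\big]\,dy.$$

Then $U(F)\le W_\Lambda(F)$ for all $F$. Integration by parts gives $U(F)=\int u\,dF$ for a function $u$ whose derivative at $y$ is minus the slope of $L_{i(y)}$. This $u$ is concave, with slopes in $[0,\omega(0)]$.

*Step 2: an adaptive partition of outcomes.* Fix $F$. For $J=[s,t)$, write $F(J)=[F(s),F(t-)]$. Cut $[0,1)$ into $M$ equal intervals, and keep bisecting any $J$ with $|J|\,\Delta(F(J))>\eta/M$. The process stops because $\Delta\le1$.

Call a bisected interval *minimal* if neither of its halves is bisected. Minimal intervals are disjoint, so their images $F(J)$ do not overlap. A minimal interval of length $2^{-g}/M$ has $\Delta(F(J))>2^g\eta$, which means

$$g+1<\log_2\frac{\Delta(F(J))}{\eta/2}.$$

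It is contained in exactly $g+1$ bisected intervals, and every bisected interval contains a minimal one. There are consequently at most $V(\eta/2)\le M$ bisections, and the final partition has at most $2M$ pieces.

On each piece $J$, set $i(y)=i(F(J))$. This function is non-decreasing, and (A.2) gives

$$W_\Lambda(F)-U(F)\le3\eta+\sum_J|J|\,\Delta(F(J))\le5\eta=\epsilon.$$

*Step 3: counting.* The partition is determined by at most $3M$ decisions to bisect or stop, so there are at most $2^{3M}$ partitions. Each supports at most $2^{2M+K}\le2^{3M}$ non-decreasing index sequences. As $F$ varies, at most $2^{6M}$ functions $u$ arise. Lemma A.1(iv) gives $6M\le C(1+V(\epsilon))$. □

The lower bounds use populations assembled from blocks. An *atom* is a mass of individuals in one cell who share the same two potential outcomes. It is *passive* if these are equal. A *block* on a rank interval $I$ is a finite set of atoms with total mass $|I|$ and outcomes in $[0,1]$. A cell may own atoms in several blocks.

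Given a rule, lay the atoms of a block along $I$ in increasing order of outcome. An atom occupying $[s,t]$ has *weight* $\Lambda(s)-\Lambda(t)$. The *value* of the block is the sum of outcomes times weights.

Blocks on non-overlapping intervals $I_1,I_2,\dots$, listed from left to right, can be *stacked* with scales $\ell_k\ge0$ satisfying $\sum_k\ell_k\le1$. Transform the outcomes in block $k$ by $y\mapsto\ell_1+\dots+\ell_{k-1}+\ell_ky$. Fill each uncovered rank interval with a passive atom whose outcome is the total scale of the blocks to its left. Put all passive atoms in one additional cell. Under every rule, block $k$ then occupies the ranks $I_k$, and (1.1) gives

$$W_\Lambda(F_G)=\text{constant}+\sum_k\ell_k\cdot(\text{value of block }k). \tag{A.3}$$

The next two lemmas construct pairs of *terminal* cells $(i,1),(i,2)$ that lose welfare when their treatments $d_{i1},d_{i2}\in\{0,1\}$ differ. All other cells are called *auxiliary*. The first lemma fits many pairs into one rank interval when $\Lambda$ is close to having a single kink there.

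**Lemma A.2.** *Let $r\ge1$ be an integer and let $I=[a,b]$ satisfy $\Delta(I)\ge2^{14r}\epsilon$. Suppose that for some $\xi\in(a,b)$, both $\Delta([a,\xi])$ and $\Delta([\xi,b])$ are at most $\sqrt{\epsilon\Delta(I)}$. Then there is a block on $I$ with $r$ terminal pairs whose value, maximized over the auxiliary treatments, is*

$$\text{constant}-\frac{\epsilon}{2r}\sum_{i=1}^r|d_{i1}-d_{i2}|.$$

*Proof of Lemma A.2.* Write $\Delta=\Delta(I)$, $q=2^r$ and $\eta=\sqrt{\epsilon\Delta}\le\Delta q^{-7}$. Let $\rho=\min\{\xi-a,b-\xi\}$ and $h=\rho/(2q)$.

Let $\bar\Lambda$ interpolate $\Lambda$ linearly at $a,\xi,b$, and let $\theta$ be the jump in its slope at $\xi$. By Lemma A.1(ii), $0\le\bar\Lambda-\Lambda\le\eta$ on $I$. The second difference of $\bar\Lambda$ on $I$ is $\theta\rho$, so $\theta\rho\ge\Delta-2\eta\ge\Delta/2$.

The block has the following atoms.

1. A passive atom at outcome $0$ fills the ranks from $a$ to $\xi-(2q-1)h$. Another at outcome $1$ fills those from $\xi+qh$ to $b$.
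2. Each auxiliary cell $t=1,\dots,q-1$ owns two atoms of mass $h$. Treatment lowers its *toll* atom from $t/q$ by an amount in $[0,1/q]$ chosen below. Treatment raises its *switch* atom from $1-1/q$ to $1$.
3. There are $q+1$ layers $j=0,\dots,q$. In layer $j$, each terminal cell $x$ owns an atom $(j,x)$ of mass $h/(2r)$. The base outcomes of these atoms, ordered first by layer, divide $[1-1/q,1]$ into equal gaps. Since $2r\le q$, each gap is at least $1/(2q^3)$.

If $z\in\{0,\dots,q-1\}$ of the cells in item 2 are treated, layer $j$ occupies the ranks $[\xi+(j-z-1)h,\ \xi+(j-z)h]$. Thus $\xi$ separates layers $z$ and $z+1$.

*Terminal cells.* For $0\le z,j\le q-1$, let $D^x_{zj}$ be the weight of atom $(j,x)$ minus that of atom $(j+1,x)$ in state $z$. Under $\bar\Lambda$, the matrix $D^x$ would be $\theta h/(2r)$ times the identity, where

$$\frac{\theta h}{2r}\ge\frac{\Delta}{8qr}\ge\frac{\Delta}{4q^2}.$$

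Under $\Lambda$, each entry changes by at most $2\eta$. The absolute changes in a row sum to at most $2\Delta q^{-6}\le\Delta/(8q^2)$. Hence $D^x$ is invertible, and $\|(D^x)^{-1}\|_{\infty\to\infty}\le16qr/\Delta$.

Let $z\mapsto(b_1(z),\dots,b_r(z))$ be a bijection onto $\{-1,1\}^r$. For a terminal cell $x$ in pair $i$, define $y^x=(y_0^x,\dots,y_{q-1}^x)$ by

$$(D^xy^x)_z=\frac{\epsilon}{4r}\,b_i(z).$$

Then $\|y^x\|_\infty\le4q\epsilon/\Delta\le4q^{-13}$. Set $y^x_{-1}=y^x_q=0$ and $\sigma_x=2d_x-1$. Let the outcome of atom $(j,x)$ be its base outcome plus $\sigma_x(y^x_j-y^x_{j-1})$.

Each displacement is at most $8q^{-13}<1/(4q^3)$, so the order of the atoms is preserved. Summation by parts shows that the displacements add

$$\frac{\epsilon}{4r}\sum_{i=1}^rb_i(z)(\sigma_{i1}+\sigma_{i2}) \tag{A.4}$$

to the value of the block.

*Auxiliary cells.* Let $f(z)$ be the value in state $z$ without displacements or tolls. Let $R(y)$ be the rank reached at outcome $y$ in state $0$. Then

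$$f(z)=\text{constant}+\int_{1-1/q}^1\Lambda(R(y)-zh)\,dy,$$

and every argument of $\Lambda$ here is at least $\xi-qh$. By convexity, the increments $f(t)-f(t-1)$ are non-decreasing. They lie in $[0,w/q]$, where $w=\Lambda(\xi-qh)-\Lambda(\xi-qh+h)$.

Each toll atom occupies fixed ranks below $\xi-qh$, so its weight is at least $w$. We can therefore choose its fall in $[0,1/q]$ so that toll $t$ costs exactly $f(t)-f(t-1)$.

Treating any $z$ of these cells costs at least $f(z)-f(0)$ in tolls, with equality for cells $1,\dots,z$. The best value in state $z$ is thus $f(0)$ plus (A.4). Maximizing over $z$ gives $f(0)+\frac{\epsilon}{4r}\sum_i|\sigma_{i1}+\sigma_{i2}|$. The claim follows from $|\sigma_{i1}+\sigma_{i2}|=2-2|d_{i1}-d_{i2}|$. □

**Lemma A.3.** *For every integer $m$ with $1\le m\le V(\epsilon)/28$, there are a constant $w_0$ and a population with $m$ terminal pairs whose welfare, maximized over the auxiliary treatments, is*

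$$w_0-\frac{\epsilon}{2m}\sum_{i=1}^m|d_{i1}-d_{i2}|.$$

*Proof of Lemma A.3.* Take a family attaining (2.2), and discard the intervals with $\Delta\le\epsilon$. Write $v(I)=\log_2(\Delta(I)/\epsilon)$.

Suppose first that $I=[a,b]$ has $v(I)\ge14$. By continuity, some $\xi\in(a,b)$ satisfies $\Delta([a,\xi])=\Delta([\xi,b])$. This common value is at most $\sqrt{\epsilon\Delta(I)}$, since otherwise splitting $I$ would increase the sum in (2.2). By Lemma A.2, $I$ can carry any number $r\le\lfloor v(I)/14\rfloor$ of pairs, and this limit is at least $v(I)/28$. Give a block with $r$ pairs the scale $r/m$.

Any two of the remaining intervals, $I$ and $I'$, can jointly carry one pair. On $I$, give the two terminal cells atoms of mass $|I|/2$ with outcomes $d_{i1}$ and $d_{i2}$. If $\Omega>0$ is the total weight of $I$, the value of this block is

$$\frac\Omega2(d_{i1}+d_{i2})-\frac{\Delta(I)}2|d_{i1}-d_{i2}|.$$

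On $I'$, with total weight $\Omega'$, do the same with outcomes $1-d_{i1}$ and $1-d_{i2}$. Choose scales with $\ell\Omega=\ell'\Omega'$ and $\ell\Delta(I)+\ell'\Delta(I')=\epsilon/m$. Then $\ell+\ell'\le1/m$. The linear terms cancel, leaving a constant minus $\frac{\epsilon}{2m}|d_{i1}-d_{i2}|$.

At most one interval is left unpaired, so the total capacity is at least $V(\epsilon)/28-1/2$. Being an integer, it is at least $m$. Use exactly $m$ pairs, with distinct auxiliary cells in different blocks. The scales sum to at most one, and (A.3) gives the result. □

*Proof of Theorem 3.1.* For the upper bound, the center announces the index $j$ in an $\epsilon$-menu that maximizes $\max_G\int u_j\,dF_G$. Each cell takes the treatment with the larger expected value of $u_j$. By (2.4), regret is at most $\epsilon$.

For the lower bound, let $m=\lfloor V(8\epsilon)/28\rfloor$. Lemma A.1(iv) gives $m\ge cV(\epsilon)-C$, so we may assume $m\ge1$. Apply Lemma A.3 with $8\epsilon$ in place of $\epsilon$. For $s\in\{0,1\}^m$, form a population $P_s$ by setting both potential outcomes of cell $(i,2)$ to its outcome under treatment $s_i$.

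Maximal welfare in $P_s$ is $w_0$. Regret at most $\epsilon$ requires $(d_{11},\dots,d_{m1})$ to be within Hamming distance $m/4$ of $s$.

Consider an $\epsilon$-optimal protocol of cost $B$. Fix its randomness so that it succeeds for at least two thirds of all $s$. The data of the cells $(i,1)$ do not depend on $s$, so their choices are determined by the message. There are at most $2^{B+1}$ messages. By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $\exp(-m/8)$ of the cube. Therefore $2^{B+1}\exp(-m/8)\ge2/3$, which proves (3.1). □

The next lemma bounds the length of a summary of an agency's cells. For distributions $F_0,F_1$ on $[0,1]$, define a function on $\mathcal U$ by

$$f_{F_0,F_1}(u)=\max\Big\{\int u\,dF_0,\ \int u\,dF_1\Big\}.$$

Let $\mathcal D$ be the set of these functions. They take values in $[0,1]$, are 1-Lipschitz in $u$, and include the zero function.

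**Lemma A.4.** *For $\delta\le1$, the convex hull of $\mathcal D$ can be covered by $\exp(C\delta^{-2})$ balls of radius $\delta$ in the supremum norm over $\mathcal U$.*

*Proof of Lemma A.4.* Every $u\in\mathcal U$ is a mixture of the functions $y\mapsto\min\{y,t\}$, $t\in[0,1]$. Hence, for measures $F,F'$ of mass at most one,

$$\sup_{u\in\mathcal U}\Big|\int u\,d(F-F')\Big|=\sup_t\Big|\int\min\{y,t\}\,d(F-F')(y)\Big|. \tag{A.5}$$

The function $t\mapsto\int\min\{y,t\}\,dF(y)$ itself belongs to $\mathcal U$. By (F1), $\mathcal D$ therefore contains a $2^{-j}$-net of log-cardinality at most $C2^{j/2}$. Let $f^{(j)}$ be a net point nearest to $f$, with $f^{(0)}=0$.

Write an element of the convex hull as $Ef$, where $f$ is a random element of $\mathcal D$ with finite support. With $J=\lceil\log_2(1/\delta)\rceil$, it is within $\delta$ of $\sum_{j=1}^JE[f^{(j)}-f^{(j-1)}]$.

The $j$th increment is bounded by $3\cdot2^{-j}$ and is 2-Lipschitz in $u$. Replace its expectation by the mean of $n_j=\lceil\delta^{-2}2^{-j}\rceil$ independent copies. By (F1) and (F2), the expected error, uniformly over $u$, is at most

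$$Cn_j^{-1/2}\,2^{-3j/4}\le C\delta\,2^{-j/4}.$$

Some realization thus approximates $Ef$ within $C\delta$. Each sampled increment is specified by two net points. The logarithm of the number of possible realizations is consequently at most $C\sum_{j\le J}n_j2^{j/2}\le C\delta^{-2}$. Rescaling $\delta$ completes the proof. □

The last lemma encodes a set in the shares of an agency's cells. Let $m\ge3$ be odd. For a function $\pi$ on $\{-1,1\}^m$, put

$$T_i\pi(z)=2^{-m}\sum_{a\in\{-1,1\}^m}\pi(a)\operatorname{sign}\langle a,z\rangle\,a_iz_i,\qquad T=\sum_{i=1}^mT_i.$$

By (F4), $T_i1=\mu_1\in(0,1)$.

Partition the cube into $2^{m-2}$ quadruples $\{\pm z^t,\pm\tilde z^t\}$. Let $\chi_t$ equal $1$ at $\pm z^t$, $-1$ at $\pm\tilde z^t$, and $0$ elsewhere. Draw independent fair signs $s_t$. For $S\subset\{1,\dots,2^{m-2}\}$, let $\phi_S=\sum_{t\in S}s_t\chi_t$. Finally, put $\beta=m^{-3}2^{-m/2}$.

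**Lemma A.5.** *For each $S$, with probability at least $1-(m+1)2^{m+1}\exp(-m^2/8)$, there is a function $\pi_S:\{-1,1\}^m\to[0,2]$ with average one such that*

$$\sum_{i=1}^m(T_i\pi_S-\mu_1)=\beta\phi_S,\qquad\max_i\|T_i\pi_S-\mu_1\|_\infty\le\beta m^2.$$

*Proof of Lemma A.5.* Each $T_i$ is a convolution. A character $\prod_{l\in A}z_l$ of even degree $k=|A|$ is an eigenfunction, with eigenvalue $\mu_{k-1}$ if $i\in A$ and $\mu_{k+1}$ otherwise. For even $k$ with $2\le k\le m-1$, (F4) gives

$$\mu_{k+1}=-\frac{k-1}{m-k}\,\mu_{k-1}.$$

The corresponding eigenvalue of $T$ is therefore $k\mu_{k-1}+(m-k)\mu_{k+1}=\mu_{k-1}$. For $k=0$ it is $m\mu_1$.

Write $m=2n+1$, and let $\zeta\le1$ be the binary entropy of $j/n$. The standard bounds

$$\binom nj\ge\frac{2^{n\zeta}}{n+1},\qquad\binom{2n}{2j}\le2^{2n\zeta},\qquad4^{-n}\binom{2n}n\ge\frac1m$$

give $|\mu_{2j+1}|\ge m^{-2}2^{-m/2}$. Thus $T$ is invertible on even functions. Extend $T^{-1}$ by zero on odd functions. In Euclidean operator norm,

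$$\|T^{-1}\|\le m^22^{m/2},\qquad\|T_iT^{-1}\|\le m.$$

Let $U$ be any of these $m+1$ operators, and let $L$ be its norm bound. Each row of $U$ has Euclidean norm at most $L$, and the $\chi_t$ have disjoint supports of size four. Hence $\sum_t(U\chi_t(z))^2\le4L^2$ for every $z$. Hoeffding's inequality gives

$$\Pr\big(|U\phi_S(z)|>mL\big)\le2\exp(-m^2/8).$$

By a union bound, $\|T^{-1}\phi_S\|_\infty\le1/\beta$ and $\max_i\|T_iT^{-1}\phi_S\|_\infty\le m^2$ with the stated probability. Since $\phi_S$ is even and has average zero, $\pi_S=1+\beta T^{-1}\phi_S$ has the required properties. □

*Proof of Theorem 3.2.* For the upper bound, take an $(\epsilon/2)$-menu and write $u_j=u_j(0)+\omega(0)\tilde u_j$ with $\tilde u_j\in\mathcal U$. The sum of $P_X(x)f_{F_{0|x},F_{1|x}}$ over the cells of agency 1 lies in the convex hull of $\mathcal D$. By Lemma A.4, agency 1 can describe it within $\epsilon/(4\omega(0))$ using $C\omega(0)^2\epsilon^{-2}$ bits.

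Agency 2 then knows $\max_G\int u_j\,dF_G$ within $\epsilon/4$ for every $j$. It announces the index with the largest estimate, and both agencies maximize that expected utility. By (2.4), regret is at most $\epsilon$. By Proposition 2.1(i) and $\omega(0)\ge1$, the cost of the reply is absorbed in the bound.

For the lower bound we use (F3). Let $m$ be large and odd. Constants implicit in $O(\cdot)$ may depend on $\Lambda$.

*Step 1: the cells.* Agency $p$ holds a set $S_p\subset\{1,\dots,2^{m-2}\}$. Using shared signs, it computes $\pi_p=\pi_{S_p}$ from Lemma A.5. If no such function exists, it uses $\pi_p=1$. This has probability $o(1)$, and we work on the event that it happens to neither agency.

Agency 1 has $m$ *selector* cells, whose treatments are coded by $z\in\{-1,1\}^m$. Each agency $p$ also has one cell for every $a\in\{-1,1\}^m$, with treatment coded by $\sigma_{pa}\in\{-1,1\}$. Define

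$$g=\frac12\sum_{p=1}^22^{-m}\sum_a\pi_p(a)\,\sigma_{pa}\,a\ \in[-1,1]^m.$$

*Step 2: the outcomes.* Fix a nondegenerate compact interval $I_0$ inside the interval of Assumption 3.1. On $I_0$, $\Lambda$ is strictly decreasing and $\lambda=\min_{I_0}\Lambda''>0$. Let $\tau_1<\tau_1'<\dots<\tau_m<\tau_m'$ divide $I_0$ into equal parts, and put $h=m^{-4}$.

Place a block with outcomes in $\{0,1\}$ on $[\tau_i-h-h^2,\ \tau_i+h+h^2]$, with the following atoms.

* Selector $i$ owns an atom of mass $2h$, whose outcome is $0$ exactly when $z_i=1$.
* Cell $(p,a)$ owns an atom of mass $h^22^{-m}\pi_p(a)$, whose outcome is $0$ exactly when $\sigma_{pa}a_i=1$.

The outcome in this block steps from $0$ to $1$ at rank $\tau_i+h(z_i+hg_i)$. Around $\tau_i'$, place the same block with the two outcomes interchanged. For large $m$, the blocks do not overlap and lie in $I_0$.

Stack the blocks with scales $\ell_i,\ell_i'$, and give the passive cell to agency 1. By (A.3), welfare is

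$$\Psi(z,g)=\text{constant}+\sum_i\psi_i(z_i+hg_i),\qquad\psi_i(t)=\ell_i\Lambda(\tau_i+ht)+\ell_i'\Lambda(\tau_i'-ht).$$

With $t^*=1+h\mu_1$, choose positive scales such that

$$\psi_i(t^*)=\psi_i(-t^*),\qquad\ell_i\Lambda''(\tau_i)+\ell_i'\Lambda''(\tau_i')=\lambda/m.$$

The first equation fixes the ratio $\ell_i/\ell_i'$, which is positive because $\Lambda$ is strictly decreasing. The second implies $\ell_i+\ell_i'\le1/m$. The scales do not depend on the sets, so each agency can construct its own data.

The first equation also makes $\Psi(z,\mu_1z)$ exactly equal to a constant $w_0$ for all $z$.

Let $A=\lambda h^2/m$. Then $\psi_i''=A(1+O(h))$ on $[-2,2]$. Together with $\psi_i(t^*)=\psi_i(-t^*)$, this yields $\psi_i'(t)=A(t+O(h))$ there. By the mean value theorem, all $g,g'\in[-1,1]^m$ satisfy

$$\Psi(z,g')-\Psi(z,g)=Ah\big[\langle z,g'-g\rangle+O(h)\|g'-g\|_1\big]. \tag{A.6}$$

*Step 3: the optimal rule.* Fix $z$. Changing $\sigma_{pa}$ to $\operatorname{sign}\langle a,z\rangle$ moves $g$ by a non-negative multiple of $\operatorname{sign}\langle a,z\rangle\,a$. Since $m$ is odd, $|\langle a,z\rangle|\ge1$, whereas $h\|a\|_1=m^{-3}$. By (A.6), this change cannot reduce welfare when $m$ is large.

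The best rule given $z$ can thus be taken to have $z_ig_i=\frac12\sum_pT_i\pi_p(z)$. By Lemma A.5,

$$\langle z,g-\mu_1z\rangle=\frac\beta2\big(\phi_{S_1}(z)+\phi_{S_2}(z)\big),\qquad\|g-\mu_1z\|_1\le\beta m^3.$$

A second use of (A.6) shows that maximal welfare given $z$ is

$$w_0+\gamma_m\big[\phi_{S_1}(z)+\phi_{S_2}(z)+O(1/m)\big],\qquad\gamma_m=\frac{Ah\beta}2=\frac\lambda2\,m^{-16}2^{-m/2}. \tag{A.7}$$

*Step 4: the reduction.* If $S_1$ and $S_2$ intersect, then $\phi_{S_1}+\phi_{S_2}$ attains the value $2$. It does so only in quadruples indexed by common elements, and all its other values are at most $1$. Suppose $\epsilon\le\gamma_m/2$. By (A.7), any rule with regret at most $\epsilon$ then has $z$ in such a quadruple.

The agencies run an $\epsilon$-optimal protocol. Agency 1 reports the index of the quadruple containing its choice of $z$, and they declare an intersection if both sets contain that index. This takes $O(m)$ additional bits and errs with probability at most $1/3+o(1)$. By (F3),

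$$Q_\Lambda(\epsilon)\ge c\,2^{m}-O(m).$$

Take the largest odd $m$ with $\gamma_m\ge2\epsilon$. Then $m=O(\log(1/\epsilon))$, and $\gamma_{m+2}<2\epsilon$ gives $2^m\ge c\lambda^2\epsilon^{-2}m^{-32}$. This proves (3.2). □

*Proof of Theorem 4.1.* Since the SWF is not additive, $\Delta([0,1])>0$ and $V(\epsilon)\ge\log_2(\Delta([0,1])/\epsilon)$.

For the upper bound, take an $(\epsilon/2)$-menu of size $N$. For each $j$, agency 1 reports within $\epsilon/4$ its largest feasible contribution to $\int(u_j-u_j(0))\,dF_G$, a number in $[0,\omega(0)]$. Agency 2 replies with the index that has the largest estimated total, and both maximize that criterion. By (2.4), regret is at most $\epsilon$. The cost is at most $CN\log_2(4\omega(0)/\epsilon)$, whose logarithm is at most $CV(\epsilon)$ for small $\epsilon$.

For the lower bound, apply Lemma A.3 with $8\epsilon$ in place of $\epsilon$ and $m=\lfloor V(8\epsilon)/28\rfloor$. Give the cells $(i,2)$ to agency 2 and all others to agency 1. Greedy selection and the bound on Hamming balls yield a set $\mathcal S\subset\{0,1\}^m$ of size at least $\exp(m/8)$ with pairwise distances greater than $m/4$.

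For $s\in\mathcal S$, let $G_2(s)$ set $d_{i2}=s_i$ for all $i$. Let $G_1(s)$ set $d_{i1}=s_i$ and use auxiliary treatments that are optimal when both agencies follow $s$. The pair $(G_1(s),G_2(s'))$ has welfare $w_0$ if $s=s'$, and less than $w_0-\epsilon$ otherwise.

Given nonempty sets $S_1,S_2\subset\mathcal S$, put $\mathcal G_p=\{G_p(s):s\in S_p\}$. Each class has at most $2^m$ members and hence VC-dimension at most $m$. If the sets intersect, regret at most $\epsilon$ requires the agencies to choose a common element. Comparing their choices, and dealing with empty sets, takes $O(m)$ bits. By (F3), $\bar Q_\Lambda(\epsilon)\ge c\exp(m/8)-O(m)$. Lemma A.1(iv) completes the proof. □

*Proof of Corollary 4.1.* Let $H$ be the outcome distribution of agency 2, weighted by its population share. By (F1), the function $t\mapsto\int\min\{y,t\}\,dH(y)$ can be transmitted within $\epsilon/(4\omega(0))$ using $C\sqrt{\omega(0)/\epsilon}$ bits. By the mixture representation behind (A.5), agency 1 then knows $\int u_j\,dH$ within $\epsilon/4$ for every member of an $(\epsilon/2)$-menu. It maximizes the estimated additive welfare over $j$ and its own rules, and (2.4) applies.

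For the lower bound, use the populations $P_s$ from the proof of Theorem 3.1 and give the cells $(i,2)$ to agency 2. The input of agency 1 does not depend on $s$. Once the randomness is fixed, its choice is determined by the transcript, so the same counting argument applies. □

*Proof of Corollary 4.2.* The sample criterion differs from $\int u_j\,dF_G$ by at most $\omega(0)\int_0^1|\widehat F_G(y)-F_G(y)|\,dy$. Its maximizer is therefore within twice the supremum of this error of maximizing $\int u_j\,dF_G$ over $(j,G)$. Combine (2.4) and (4.1). □
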